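\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\MVM}{\mathrm{MVM}}
\let\eps=\varepsilon
\let\phi=\varphi
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\begin{document}

\title{The Modes of a Multivariate von Mises Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Clustered angular data, such as arise in structural biology, are often
  modelled with multivariate von Mises distributions.  \citet{MaVo14}
  showed that such a distribution on $p$ angles is unimodal if a certain
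  matrix $P$ is positive definite.  We extend this result to matrices
  $P$ with any number $r$ of negative eigenvalues: the modes correspond
  to local maxima of a function on a sphere of dimension $r-1$, whatever
  the value of~$p$.  This gives a bound, with optimal exponent, on the
  number of well separated modes.  There is one mode for $r=0$ and there
  are two for $r=1$, but we show that for every $r\geq2$ the largest
  possible number of isolated modes lies between
  $2^{\lfloor (p+r)/2\rfloor}$ and~$4^p$.  For three angles it is
  exactly six.  Finally, we extend the criterion for unimodality, with
  sharp constants, to models with all pairwise sine and cosine
  interactions.
\end{abstract}


\section{Introduction}

The shape of a protein or of an RNA molecule is commonly recorded as a
list of dihedral angles.  Observed angles cluster around preferred
conformations, and a standard way to describe this is to fit a mixture
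with one component for each conformation \citep{MaTaSu07,MaKe12}.  A
single component on the torus can itself have several modes.  To
interpret a fitted model, one therefore needs to know how the modes of a
component depend on its parameters.

We study this question for the multivariate von Mises, or sine,
distribution $\MVM(\mu,\kappa,\Lambda)$ of \citet{MaHu08}.  Its density
$\phi$ on $\T^p=(\R/2\pi\mathbb{Z})^p$ is proportional to $\exp(f)$,
where
\begin{equation}\label{eq:f}
  f(\theta)=\kappa^\top c+\frac12 s^\top\Lambda s,
  \qquad c_i=\cos(\theta_i-\mu_i),\quad s_i=\sin(\theta_i-\mu_i),
\end{equation}
and $\Lambda=(\lambda_{ij})$ is symmetric with zero diagonal.  We take
$\mu=0$ and, unless stated otherwise, $\kappa_i>0$ for all~$i$.  A
\emph{mode} is a local maximum of $\phi$, and it is \emph{isolated} if
it is a strict local maximum.  Put
\[
  K=\diag(\kappa_1,\ldots,\kappa_p),\qquad P=K-\Lambda .
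\]
The \emph{index} of a symmetric matrix, or of a quadratic form, is its
number of strictly negative eigenvalues.  We write $r$ for the index
of~$P$.  The trace of $P$ is positive, so $0\leq r\leq p-1$.

For $p=2$ the modes were classified by \citet{MaTaSu07}.  The main
result of \citet{MaVo14} is that, for any $p$, the point $\mu$ is the
only mode when $P$ is positive definite; they also found an example with
$p=3$ and six modes.  The closest later work known to us comes from
control theory.  \citet[Theorems 1 and~2]{FoAl21} study networks with
sigmoidal interactions, whose equilibrium equations include the
equations for the modes of~\eqref{eq:f} when $\kappa_i$ is proportional
to $\sum_j|\lambda_{ij}|$.  They find one equilibrium up to a first
spectral threshold, and three strictly between the first and the second.
These ranges correspond to $r=0$ and $r=1$.  We know of no general
description of the modes for $r\geq2$.

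Section~\ref{S:high} treats $r\leq1$.  The conclusions there are
essentially those just quoted, but we need them in a more general form.
Section~\ref{S:any} contains our main result, proposition~\ref{P:sphere},
which identifies the modes with local maxima of a function on the
sphere~$S^{r-1}$.  It implies that at most
\[
  2r\Bigl(1+\sqrt{p\,|\lambda_{\min}(P)|/(2\delta)}\Bigr)^{r-1}
\]
modes can be separated from each other by dips of depth $\delta$ in the
log-density.  In section~\ref{S:count} we consider the largest number
$N(p,r)$ of isolated modes in dimension $p$ and index~$r$.  In contrast
to $N(p,0)=1$ and $N(p,1)=2$, we find
\[
  2^{\lfloor(p+r)/2\rfloor}\leq N(p,r)\leq 2^{p-1}(2^p-p-1)
  \qquad\text{for $2\leq r\leq p-1$.}
\]
In section~\ref{S:three} we prove $N(3,2)=6$, so that the example of
Mardia and Voss is extremal.  Lastly, section~\ref{S:cos} extends their
criterion for unimodality to densities which also contain
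cosine--cosine and sine--cosine terms.


\section{High Concentration}
\label{S:high}

In this section we transfer the problem from the torus to the cube
$Q=[-1,1]^p$, and solve it when $\kappa$ is large enough to make
$r\leq1$.

As a function of $\theta_i$ alone, $f$ equals
$\kappa_i\cos\theta_i+(\Lambda s)_i\sin\theta_i$ plus a constant.  Hence
every mode has $c_i>0$ for all~$i$.  In this region
$c_i=\sqrt{1-s_i^2}$, and the identity
$c_i+\frac12s_i^2=1-\frac12(1-c_i)^2$ gives $f(\theta)=f(0)+g_P(s)$.
Here, for any symmetric matrix $A$ and $s\in Q$, we define
\begin{equation}\label{eq:g}
  g_A(s)=-\Psi(s)-\frac12s^\top As,\qquad
  \Psi(s)=\frac12\sum_{i=1}^p\kappa_i\Bigl(1-\sqrt{1-s_i^2}\Bigr)^2 .
\end{equation}
Since $\partial_i\Psi\to\pm\infty$ as $s_i\to\pm1$, all local maxima of
$g_A$ on $Q$ are interior points.  Thus the modes of $\phi$ correspond
exactly to the local maxima of $g=g_P$.  In the interior of $Q$ we have
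\[
  \nabla g_A(s)=-\bigl(A+D(s)\bigr)s,\qquad
  D(s)=\diag\bigl(\kappa_i(1/c_i-1)\bigr).
\]
The entry $D(s)_{ii}$ is non-negative, and it is positive if $s_i\neq0$.

The next lemma is related to the result of \citet{FoAl21} and, for
elliptic equations, to that of \citet{AmMa79}.  The proof of global
optimality is the duality argument used for semidefinite relaxations
\citep[see \textit{e.g.}][]{BaBoSi17}.  It will be important that the
diagonal of $A$ is unrestricted and that $A$ may be singular.

\begin{lemma}\label{L:one}
  Every non-zero critical point $s$ of $g_A$ satisfies $s^\top As<0$.
  If $A$ has index~$0$, then $0$ is the only critical point and is the
  global maximum.  If $A$ has index~$1$, then there are exactly two
  non-zero critical points $\pm s$, and these are the global maxima.
\end{lemma}

\begin{proof}
  Let $s\neq0$ be critical and write $D=D(s)$.  Then
  $s^\top As=-s^\top Ds<0$, which gives the first two statements.

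  Now let $A$ have index~$1$.  The Hessian of $g_A$ at $0$ is $-A$, so
  $0$ is not a local maximum and a non-zero critical point exists.  Let
  $s$ be any such point.  We claim that $A+D$ is positive semi-definite.
  If $v^\top(A+D)v<0$, then every $x=av+bs$ with $(a,b)\neq(0,0)$
  satisfies
  \[
    x^\top Ax=a^2v^\top(A+D)v-x^\top Dx<0 .
  \]
  So $A$ is negative definite on a plane, a contradiction.

  For $s'\in Q$ and $c_i'=(1-s_i'^2)^{1/2}$, expanding the squares gives
  \[
    g_A(s')=\frac12\sum_{i=1}^p\frac{\kappa_i}{c_i}
      \Bigl((1-c_i)^2-(c_i'-c_i)^2\Bigr)-\frac12 s'^\top(A+D)s' .
  \]
  Hence $s$ is a global maximum, and every global maximum $s'$ has
  $|s_i'|=|s_i|$ for all $i$ and $(A+D)s'=0$.  A non-zero vector $x$ in
  the span of $s$ and $s'$ then vanishes wherever $s$ does, so that
  $x^\top Ax=-x^\top Dx<0$.  The span is therefore a line, and
  $s'=\pm s$.
\end{proof}

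Taking $A=P$ gives the following statement.

\begin{corollary}\label{C:high}
  The distribution $\MVM(\mu,\kappa,\Lambda)$ is unimodal if and only if
  $r=0$.  If $r=1$, it has exactly two modes, of equal height.  For every
  $r\geq1$ the modes come in pairs $\mu\pm\theta$.
\end{corollary}

\begin{proof}
  The function $g$ is even, and for $r\geq1$ it has no local maximum
  at~$0$.  The rest is lemma~\ref{L:one}.
\end{proof}

No unimodal distribution is lost by assuming $\kappa_i>0$.  If
$\kappa_i=0$, then $f$ is invariant under both $\theta\mapsto-\theta$
and $\theta_i\mapsto\pi-\theta_i$, and these maps have no common fixed
point.


\section{Arbitrary Concentration}
\label{S:any}

In this section we describe the modes for any index $r\geq1$.  We write
$g$ as a maximum of functions to which lemma~\ref{L:one} applies.  The
resulting reduction of dimension is in the spirit of the saddle point
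reduction of \citet{Am79}, and plays a role similar to that of the
ridgeline of \citet{RaLi05} for normal mixtures.

Fix a matrix $V\in\R^{r\times p}$ such that $P+V^\top V$ is positive
semi-definite, and put
\[
  L=\max_{s\in Q}|Vs|^2 .
\]
One choice is to take as rows of $V$ the vectors
$|\lambda_k|^{1/2}v_k^\top$, where $v_1,\ldots,v_r$ are orthonormal
eigenvectors for the negative eigenvalues $\lambda_1,\ldots,\lambda_r$
of~$P$.  For this choice $L\leq p\,|\lambda_{\min}(P)|$.  For $e$ in the
unit sphere $S^{r-1}\subseteq\R^r$ define
\begin{equation}\label{eq:ge}
  g^e(s)=g(s)-\frac12\Bigl(|Vs|^2-(e^\top Vs)^2\Bigr),\qquad
  G(e)=\max_{s\in Q}g^e(s).
\end{equation}
Then $g^e(s)\leq g(s)$, with equality if $Vs$ is a multiple of~$e$.

\begin{proposition}\label{P:sphere}
  Let $P$ have index $r\geq1$.  Then the following statements hold:
  \begin{enumerate}
  \item For every $e\in S^{r-1}$, the function $g^e$ has exactly one
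    local maximum $\sigma(e)$ with $e^\top V\sigma(e)\geq0$.  It is a
    global maximum, and $\sigma\colon S^{r-1}\to Q$ is continuous.
  \item The map $\theta\mapsto e=Vs(\theta)/|Vs(\theta)|$ is a bijection
    from the modes of $\MVM(\mu,\kappa,\Lambda)$ to the local maxima of
    $G$ at which $G>0$.  Corresponding points satisfy
    $s(\theta)=\sigma(e)$ and $f(\theta)-f(\mu)=G(e)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  We have $g^e=g_A$ for
  \[
    A=(P+V^\top V)-(V^\top e)(V^\top e)^\top .
  \]
  This matrix has index at most~$1$, and $s^\top As<0$ implies
  $e^\top Vs\neq0$.  By lemma~\ref{L:one}, either $0$ is the only local
  maximum of $g^e$ and $G(e)=0$, or the local maxima are two global
  maxima $\pm s$ with $e^\top Vs\neq0$ and $G(e)>0$.  This defines
  $\sigma(e)$.  If $e_n\to e$, then every limit point $s$ of
  $\sigma(e_n)$ is a global maximum of $g^e$ with $e^\top Vs\geq0$, and
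  so equals $\sigma(e)$.  As $Q$ is compact, $\sigma$ is continuous.

  Let $s$ be a local maximum of~$g$.  Then $s\neq0$, so $s^\top Ps<0$ and
  thus $Vs\neq0$.  Put $e=Vs/|Vs|$.  Since $g^e\leq g$ with equality
  at~$s$, the point $s$ is a local maximum of~$g^e$.  Hence
  $s=\sigma(e)$ and $g(s)=G(e)>0$.  For $e'$ near $e$, continuity of
  $\sigma$ gives
  \[
    G(e')=g^{e'}\bigl(\sigma(e')\bigr)\leq g\bigl(\sigma(e')\bigr)
    \leq g(s)=G(e).
  \]
  So $e$ is a local maximum of~$G$.  The map is injective because
  $s=\sigma(e)$.

  Conversely, let $e$ be a local maximum of $G$ with $G(e)>0$, and put
  $s=\sigma(e)$, so that $e^\top Vs>0$.  For $e'$ near $e$ we have
  $g^{e'}(s)\leq G(e')\leq G(e)=g^e(s)$.  Thus the linear function
  $e'\mapsto e'^\top Vs$ has a positive local maximum on the sphere at
  $e$, which forces $e=Vs/|Vs|$.  If $s'$ is near $s$, then
  $e'=Vs'/|Vs'|$ is near $e$, and
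  \[
    g(s')=g^{e'}(s')\leq G(e')\leq G(e)=g(s).
  \]
  So $s$ is a local maximum of $g$, and it is mapped to~$e$.
\end{proof}

For $r=1$ the sphere consists of two points.  For $r=2$ the search for
modes reduces to a function of one angle, for every~$p$.  This
generalises the ring on which the six modes of \citet{MaVo14} are
arranged.

The proposition also limits the number of modes which would be seen as
separate clusters.  For $\delta>0$, call two modes $\theta,\theta'$
\emph{$\delta$-separated} if every path in $\T^p$ between them contains
a point where $f\leq\min\bigl(f(\theta),f(\theta')\bigr)-\delta$.

\begin{corollary}\label{C:sep}
  If $r\geq1$, a set of pairwise $\delta$-separated modes has at most
  \[
    2r\Bigl(1+\sqrt{L/(2\delta)}\Bigr)^{r-1}
  \]
  elements.
\end{corollary}

\begin{proof}
  By corollary~\ref{C:high} we may assume $r\geq2$.  Let $s=\sigma(e)$
  and $s'=\sigma(e')$ correspond to two modes in the set.  Let $(e_t)$ be
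  a shortest arc from $e$ to $e'$, of length $\alpha\leq\pi$.  Then
  $\arcsin\sigma(e_t)$, taken componentwise, is a path between the two
  modes.  On the half of the arc nearer to $e$, equation~\eqref{eq:ge}
  and $Vs=|Vs|e$ give
  \[
    g\bigl(\sigma(e_t)\bigr)\geq G(e_t)\geq g^{e_t}(s)
    \geq g(s)-\frac L2\sin^2\frac\alpha2
    =g(s)-\frac L8|e-e'|^2 .
  \]
  On the other half the same holds with $s'$ in place of~$s$.  Hence
  $|e-e'|\geq2h$, where $h=\sqrt{2\delta/L}$, and in particular
  $h\leq1$.  The open balls of radius $h$ around the points $e$ are
  disjoint and lie in the shell $1-h\leq|x|\leq1+h$.  Comparing volumes,
  their number is at most
  $\bigl((1+h)^r-(1-h)^r\bigr)/h^r\leq2r(1+1/h)^{r-1}$.
\end{proof}

\noindent
\textbf{Example~1} (the exponent in corollary~\ref{C:sep} is optimal).
Let $r,m\geq2$, and put $b_j=\sin\arctan(2j/m-1)$ for $0\leq j\leq m$.
We use angles whose sines are called $x_k$, $z$, $y_0$ and $y_{kj}$,
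where $1\leq k<r$ and $1\leq j<m$, with $x_k=\sin\theta_k$.  Allowing
zero concentrations for the moment, let
\[
  f=m\sum_k\cos\theta_k+rm\,zy_0+\sum_{k,j}y_{kj}(x_k-b_jz).
\]
For $z\geq0$ we have $|x_k-b_jz|\leq|x_k-b_j|+1-z$, and therefore
\[
  f\leq rm-m(1-z)+\sum_kw(x_k),\qquad
  w(x)=m\sqrt{1-x^2}+\sum_{j=1}^{m-1}|x-b_j| .
\]
For $z=1$, equality can be attained with any values of the~$x_k$.  On
the interval $(b_{j-1},b_j)$ we have $w'(x)=2j-1-m-m\tau$, where
$\tau=x/\sqrt{1-x^2}\in[-1,1]$, so that $w'$ decreases from $1$ to~$-1$.
Since $dx/d\tau\geq2^{-3/2}$, the maximum of $w$ on this interval
exceeds the values at both ends by at least $2^{-5/2}/m>1/(6m)$.

Consider the $m^{r-1}$ disjoint open subsets of the torus given by $z>0$
and $b_{j_k-1}<x_k<b_{j_k}$ for all $k$, where $1\leq j_k\leq m$.  In
each of them the maximum of $f$ exceeds its maximum on the boundary by
more than $\delta=1/(6m)$.  This remains true when the zero
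concentrations are replaced by a small $\eps>0$.  We obtain $m^{r-1}$
pairwise $\delta$-separated modes.

Write $\frac12s^\top\Lambda s=\xi^\top Cy$, where $\xi=(x,z)\in\R^r$,
and put $Vs=(m\xi+Cy)/\sqrt{2m}$.  Then $|Vs|^2\geq s^\top\Lambda s$, so
$P+V^\top V$ is positive semi-definite.  The matrix $C$ has rank $r$, so
for small $\eps$ the matrix $P$ is negative definite on the subspace
$y=C^\top\xi/\eps$.  Thus $P$ has index~$r$.  The entries of $Cy$ are at
most $2rm$ in modulus, whence $L/\delta\leq C_rm^2$ with $C_r$ depending
only on~$r$.  Letting $m\to\infty$ shows that the order
$(L/\delta)^{(r-1)/2}$ cannot be improved.


\section{Counting Modes}
\label{S:count}

In this section we count all isolated modes, however shallow.  For
$r\geq2$ their number is not bounded in terms of $r$, even arbitrarily
close to the unimodal range.

\begin{proposition}\label{P:count}
  For $2\leq r\leq p-1$ we have
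  \[
    2^{\lfloor(p+r)/2\rfloor}\leq N(p,r)\leq2^{p-1}(2^p-p-1).
  \]
  For every $\eps>0$, the lower bound still holds if we only admit
  distributions for which $P+\eps K$ is positive semi-definite.
\end{proposition}

We prepare the lower bound with three lemmas.  A local minimum is called
\emph{non-degenerate} if its Hessian is positive definite.  The first
lemma is the usual penalty argument.

\begin{lemma}\label{L:pen}
  Let $F_M(y,w)\to F(y,w)$ in $C^2$ near $(y^*,0)$ as $M\to\infty$, and
  let $y^*$ be a non-degenerate local minimum of $F(\cdot,0)$.  Then, for
  large $M$, the function $F_M(y,w)+M|w|^2$ has a non-degenerate local
  minimum which tends to $(y^*,0)$.
\end{lemma}

\begin{proof}
  Minimise over a small closed ball around $(y^*,0)$.  Every limit point
  of the minimisers has $w=0$ and minimises $F(\cdot,0)$ on the ball, so
  the minimisers converge to $(y^*,0)$.  In the Hessian at these points,
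  the $yy$-block has a positive definite limit, the mixed block is
  bounded and the $ww$-block is $2MI+O(1)$.
\end{proof}

The second lemma shows that a large class of quartic polynomials can be
imitated by von Mises distributions.

\begin{lemma}\label{L:transfer}
  Let $d<p$, let $\ell_1,\ldots,\ell_p$ be linear forms on $\R^d$, and
  let $q$ be a quadratic form of index~$r$.  Assume that
  $\sum_i\ell_i^4+q$ has $N$ non-degenerate local minima.  Then for every
  $\eps>0$ there is a multivariate von Mises distribution on $\T^p$ with
  at least $N$ isolated modes, such that $P$ has index $r$ and $P+\eps K$
  is positive semi-definite.
\end{lemma}

\begin{proof}
  Non-degenerate minima survive small perturbations, so we may assume
  that any $d$ of the $\ell_i$ are linearly independent.  Then
  $(\ell_1,\ldots,\ell_p)$ identifies $\R^d$ with a subspace
  $W\subseteq\R^p$.  Since $d<p$, this subspace contains no coordinate
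  axis, and so the orthogonal projection $\Pi$ onto $W^\perp$ has
  positive diagonal.  Let $S$ be the symmetric matrix which represents
  $q$ on $W$ and vanishes on~$W^\perp$.  For $M>0$ the matrix $A=S+M\Pi$
  has index $r$, and its diagonal entries $a_i$ tend to infinity
  with~$M$.  For large $M$ define
  \[
    P_{ij}=\frac12\sqrt{a_ia_j}\,A_{ij},\qquad
    \kappa_i=P_{ii}=\frac12a_i^2,\qquad \Lambda=K-P .
  \]
  Then $\Lambda$ has zero diagonal and $P$ has index~$r$.  The matrix
  $P+\eps K$ is congruent to $A+\eps\diag(a_i)$, which is positive
  definite for large~$M$.  Substituting $s_i=2x_i/\sqrt{a_i}$
  in~\eqref{eq:g} gives
  \[
    -g=\sum_{i=1}^p\frac{4x_i^4}{\bigl(1+\sqrt{1-4x_i^2/a_i}\bigr)^2}
       +x^\top Sx+M|\Pi x|^2 .
  \]
  The sum tends to $\sum_ix_i^4$ in $C^2$ on compact sets, and the
  restriction of $\sum_ix_i^4+x^\top Sx$ to $W$ is $\sum_i\ell_i^4+q$.
  The claim now follows from lemma~\ref{L:pen}.
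\end{proof}

The third lemma supplies a polynomial with many minima and only one
negative direction.  It rests on the classical fact that the iterates of
$x\mapsto x^2-2$ have only real, simple zeros.

\begin{lemma}\label{L:chain}
  For every $n\geq0$ there is a polynomial in $x=(x_0,\ldots,x_n)$,
  \[
    E(x)=\sum_{i=1}^{2n+1}\bigl(\ell_i(x)+b_i\bigr)^4+q(x)+\ell_0(x)+b_0,
  \]
  with at least $2^{n+1}$ non-degenerate local minima.  Here the $\ell_i$
  are linear forms, and $q$ is a quadratic form which is positive
  definite on $\{x_0=0\}$ and negative definite on the $x_0$-axis.
\end{lemma}

\begin{proof}
  For small $\gamma>0$ put $\eta=\gamma^3$, $x_{n+1}=0$ and
  \[
    R(x,y)=x^2+\gamma xy+\gamma^2y^2-y-2,\qquad
    E=2\sum_{j=1}^{n+1}\eta^jR(x_{j-1},x_j)^2 .
  \]
  For $\gamma=0$, the $n+1$ equations $R(x_{j-1},x_j)=0$ read
  $x_{j-1}=\pm\sqrt{2+x_j}$.  Working backwards from $x_{n+1}=0$ gives
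  $2^{n+1}$ solutions, all with $0<|x_j|<2$ for $j\leq n$.  The Jacobian
  is triangular with diagonal entries $2x_j\neq0$.  So these solutions
  persist for small $\gamma>0$, and they are non-degenerate minima
  of~$E$.

  It remains to put $E$ into the required form.  With
  \[
    X=x+\frac1{3\gamma},\qquad Y=\gamma y-\frac2{3\gamma},\qquad
    \rho=\frac1{3\gamma^2}+2
  \]
  we have $R=X^2+XY+Y^2-\rho$.  Writing $\equiv$ for equality up to an
  affine function, we get
  \[
    2R^2\equiv X^4+Y^4+(X+Y)^4-4\rho\,(x^2+\gamma xy+\gamma^2y^2).
  \]
  We use this for $j\leq n$, and $2R(x_n,0)^2\equiv2x_n^4-8x_n^2$ for the
  last term.  For $1\leq j\leq n$, two of the resulting fourth powers
  depend on $x_j$ alone.  Their sum is
  $\eta^j\bigl(a(x_j-\alpha)^4+b(x_j-\beta)^4\bigr)$, where $a=\gamma^4$
  and $\alpha=2/(3\gamma^2)$, and where $(b,\beta)$ equals
  $(\eta,-1/(3\gamma))$ for $j<n$ and $(2\eta,0)$ for $j=n$.  We merge
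  them, using
  \[
    a(x-\alpha)^4+b(x-\beta)^4\equiv
    (a+b)\Bigl(x-\frac{a\alpha+b\beta}{a+b}\Bigr)^4+\omega_jx^2,
    \qquad \omega_j=\frac{6ab(\alpha-\beta)^2}{a+b}.
  \]
  This leaves $n+1$ fourth powers in one variable and $n$ in two
  variables, all with positive coefficients.  In terms of
  $\xi_j=\eta^{j/2}x_j$, the remaining quadratic form is
  \[
    q=\sum_{j=1}^n\Bigl(\omega_j\xi_j^2
      -4\rho\bigl(\gamma^3\xi_{j-1}^2+\gamma^{5/2}\xi_{j-1}\xi_j
      +\gamma^2\xi_j^2\bigr)\Bigr)-8\gamma^3\xi_n^2 .
  \]
  The coefficient of $\xi_0^2$ is negative.  As $\gamma\to0$ we have
  $\omega_j\to8/3$ and $\rho\gamma^2\to1/3$, so that $q$ tends to
  $\frac43(\xi_1^2+\cdots+\xi_n^2)$.  Thus any sufficiently small
  $\gamma$ will do.
\end{proof}

For the upper bound we count complex critical points, as has been done
for networks of oscillators \citep{BaBy82,ChDaMe18}.  Let $h$ be a
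Laurent polynomial in $z_j=\exp(\im\theta_j)$, whose exponents lie in a
lattice polytope $\Delta$ with $0$ in its interior.  The theorem of
\citet{Ko76} and \citet{Be75} states that the system
$z_j\,\partial h/\partial z_j=0$, $1\leq j\leq p$, has at most
$p!\vol(\Delta)$ isolated solutions in $(\C\setminus\{0\})^p$, counted
with multiplicity.  Assume in addition that, for every proper face of
$\Delta$, the sum of the terms of $h$ with exponents in that face has no
critical point in $(\C\setminus\{0\})^p$.  Then all solutions are
isolated and the bound is attained.  For $f$ we can take
\begin{equation}\label{eq:vol}
  \Delta=\bigl\{x:\|x\|_1\leq2,\ \|x\|_\infty\leq1\bigr\},\qquad
  p!\vol(\Delta)=2^p(2^p-p).
\end{equation}
Indeed, in each orthant $\Delta$ is a simplex of volume $2^p/p!$ with
$p$ corners of volume $1/p!$ removed.  We pass from critical points to
modes by tilting and Morse theory, as \citet{Ng26} does for normal
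mixtures.

\begin{proof}[Proof of proposition~\ref{P:count}]
  Apply lemma~\ref{L:chain} with $n=\lfloor(p-r)/2\rfloor$, and put
  \[
    H(x,z)=\sum_{i=1}^{2n+1}\bigl(\ell_i(x)+b_iz\bigr)^4+Mz^4
      +\bigl(q(x)+z\ell_0(x)-2Mz^2\bigr).
  \]
  By lemma~\ref{L:pen} with $w=z^2-1$, for large $M$ this function has at
  least $2^{n+1}$ non-degenerate local minima near $z=1$.  Being even, it
  has as many near $z=-1$.  Its quadratic part is positive definite on
  $\{x_0=z=0\}$ and, for large $M$, negative definite on the
  $(x_0,z)$-plane, so it has index~$2$.  Now add
  $\sum_{k=1}^{r-2}(v_k^4-2v_k^2)$ in new variables~$v_k$.  The result is
  a function of $n+r<p$ variables with at least $2^{n+r}$ non-degenerate
  local minima.  It is a sum of $2n+r\leq p$ fourth powers of linear forms
  and a quadratic form of index~$r$.  After adding a zero linear form if
  necessary, lemma~\ref{L:transfer} gives the lower bound.

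  Next assume that $f$ has $N$ isolated maxima.  By Sard's theorem there
  are arbitrarily small $a,b\in\R^p$ for which $f+a^\top c+b^\top s$ has
  only non-degenerate critical points on~$\T^p$.  If $a$ and $b$ are small
  enough, this function still has at least $N$ local maxima.  Let $m_k$ be
  the number of its critical points where the Hessian has $k$ positive
  eigenvalues.  The Morse inequalities \citep[\S5]{Mi63} give
  $m_k\geq\binom pk$ and $m_1-m_0\geq p-1$.  Since $m_0\geq N$,
  equation~\eqref{eq:vol} yields
  \[
    2^p+2(N-1)\leq\sum_km_k\leq2^p(2^p-p).
  \]
  Thus there are at most $2^{p-1}(2^p-p-1)+1$ isolated modes.  Their
  number is even by corollary~\ref{C:high}, and the upper bound follows.
\end{proof}

We do not know the exact rate of growth of $N(p,r)$.  For large $r$ it
exceeds the natural guess of two modes per angle.

\medskip

\noindent
\textbf{Example~2} (more than $2^p$ modes).
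Let $p\geq3$ be odd, $\kappa_i=\eps$ and $\Lambda=I-\one\one^\top$,
where $\one=(1,\ldots,1)^\top$.  Choose $s$ with one entry equal to $0$,
half of the others equal to $\sqrt{1-\eps^2}$ and the rest equal to
$-\sqrt{1-\eps^2}$.  Then $\kappa_is_i/c_i=s_i=(\Lambda s)_i$, so $s$ is
a critical point of~$g$.  The negative Hessian
$\diag(\kappa_i/c_i^3)-\Lambda$ has one diagonal entry $\eps$, the other
diagonal entries $\eps^{-2}$, and off-diagonal entries~$1$.  After
rescaling to unit diagonal, the off-diagonal entries are at most
$\sqrt\eps$.  So for small $\eps$ we obtain
\[
  p\binom{p-1}{(p-1)/2}
\]
isolated modes.  For $p=3$ this is, up to a reflection, example~3 of
\citet{MaVo14}.  For $p=7$ we get $140>2^7$ modes, and for $p=15$ we get
$51480$.  Independent copies of the latter distribution give more than
$2.06^p$ modes whenever $15$ divides~$p$.


\section{Three Angles}
\label{S:three}

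In this section we find the largest number of modes for $p=3$, where
proposition~\ref{P:count} only gives the bound~$16$.  The idea is to
locate enough of the complex critical points outside the region $c_i>0$.

\begin{proposition}\label{P:three}
  For $p=3$, every mode is isolated and there are at most six modes.  In
  particular $N(3,2)=6$.
\end{proposition}

\begin{proof}
  Six modes occur in example~2.  For the upper bound we may assume $r=2$,
  by corollary~\ref{C:high}.  Then $\Lambda=K-P$ has two positive
  eigenvalues and trace zero, so that
  $2\lambda_{12}\lambda_{13}\lambda_{23}=\det\Lambda<0$.  After changing
  the signs of some angles we have $\lambda_{ij}=-a_ia_j$ for $i\neq j$,
  with $a_i>0$.  In the first three steps we let $(\kappa,a)$ range over
  all of $(0,\infty)^6$, regardless of the index, and allow complex
  angles.  At a critical point $\kappa_is_i=c_i(\Lambda s)_i$, so
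  $c_i\neq0$.  With $x_i=a_is_i$ and $t_i=\kappa_is_i/(a_ic_i)$, the
  equations become
  \begin{equation}\label{eq:three}
    t_1=-(x_2+x_3),\qquad t_2=-(x_1+x_3),\qquad t_3=-(x_1+x_2).
  \end{equation}

  \emph{Step 1: there are $40$ solutions, counted with multiplicity.}
  The polytope $\Delta$ from~\eqref{eq:vol} is a cuboctahedron with
  $3!\vol(\Delta)=40$.  On a vertex, edge or triangular face, the terms
  of $f$ have non-zero coefficients and linearly independent exponents,
  so their sum has no critical point.  On a square face the sum is, up to
  relabelling,
  \[
    \frac12z_3^{\pm1}
    \bigl(\kappa_3\mp\im(\lambda_{13}s_1+\lambda_{23}s_2)\bigr).
  \]
  At a critical point of this function $c_1=c_2=0$ and the bracket
  vanishes.  But then $s_1$ and $s_2$ are real, and the bracket has real
  part $\kappa_3\neq0$.  So the bound of Kouchnirenko and Bernstein is
  attained for all parameters.  Isolated solutions persist with their
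  multiplicity under perturbation, and hence the $40$ solutions depend
  continuously on $(\kappa,a)$.

  \emph{Step 2: if a solution has $\RE c_3=0$, then $\RE c_1>0$ and
  $\RE c_2>0$.}
  For $\theta=\alpha+\im\beta$ we have
  $\RE\cos\theta=\cos\alpha\cosh\beta$ and
  \[
    \sin\theta=\sin\alpha\cosh\beta+\im\cos\alpha\sinh\beta,\qquad
    \tan\theta=\frac{\sin\alpha\cos\alpha+\im\sinh\beta\cosh\beta}
      {|\cos\theta|^2}.
  \]
  Writing $x_i=u_i+\im v_i$, it follows that $\RE t_i=A_iu_i$ and
  $v_i=B_i\IM t_i$, where $A_i$ and $B_i$ are positive multiples of
  $\RE c_i$.  Let $\RE c_3=0$.  Then $s_3^2=1-c_3^2>1$, so $x_3$ is real,
  $t_3$ is purely imaginary, and neither is zero.  The third equation
  in~\eqref{eq:three} gives $u_2=-u_1$ and $v_1+v_2\neq0$.  The imaginary
  parts of the first two give $v_1=-B_1v_2$ and $v_2=-B_2v_1$, so that
  $B_1B_2=1$.  Their real parts give $u_3=(1-A_1)u_1=-(1-A_2)u_1$, so
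  that $A_1+A_2=2$.  Thus $\RE c_1$ and $\RE c_2$ have the same sign, and
  this sign is positive.

  \emph{Step 3: at most $22$ solutions have $\RE c_i>0$ for two or more
  indices~$i$.}
  By step~2 and symmetry, for every solution either at least two of the
  $\RE c_i$ are positive, or at least two are negative.  These conditions
  are open and exclude each other.  By step~1, the number of solutions of
  each type, with multiplicity, is therefore independent of $(\kappa,a)$.
  It suffices to find $18$ solutions of the second type for
  $\kappa=a=\one$.  Four have $s=0$, and two have $c=-\frac12\one$ and
  $s=\pm\frac{\sqrt3}2\one$.  Twelve more arise by permuting the
  coordinates in
  \[
    c_1=c_2=\frac1\rho,\quad c_3=\frac{1+\rho}2,\quad
    s_1=s_2=\pm\sqrt{1-\rho^{-2}},\quad s_3=-(1+\rho)s_1,
  \]
  where $\rho=-\frac12\pm\frac{\sqrt{15}}{10}\im$ is a root of
  $5\rho^2+5\rho+2$.  These values satisfy~\eqref{eq:three}, and the
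  condition $s_3^2+c_3^2=1$ reduces to
  $(\rho^2+\rho-2)(5\rho^2+5\rho+2)=0$.

  \emph{Step 4: real solutions.}
  We return to the given parameters, with $r=2$.  Let $E$ be a diagonal
  matrix of signs.  The real critical points at which each $c_i$ has sign
  $E_{ii}$ correspond to the zeros of
  \[
    \Phi_E(\tau)=EK\tau-\Lambda s,\qquad
    s_i=\tau_i/\sqrt{1+\tau_i^2},\quad\tau\in\R^3 .
  \]
  As $s$ is bounded, $\Phi_E$ is proper and has Brouwer degree $\det E$.
  Assume that $E$ has exactly one negative entry, so that the degree
  is~$-1$.  The Jacobian $EK-\Lambda$ at $0$ is bounded above by $P$ and
  has a positive diagonal entry.  It thus has two negative eigenvalues
  and one positive eigenvalue, and its determinant is positive.  So $0$
  cannot be the only zero, and the odd map $\Phi_E$ has at least three.
  The three choices of $E$ account for nine of the solutions in step~3.
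  This leaves total multiplicity at most $13$ for the zeros of
  $\Phi_I=-\nabla g(s)$.

  There are finitely many critical points, so every mode is isolated.
  Let $N$ be the number of modes, and let $b$ be a small regular value
  of~$\Phi_I$.  The equation $\Phi_I=b$ has at most $13$ solutions, and
  the signs of their Jacobian determinants add up to~$1$.  Near each mode
  the function $g(s)+b^\top s$ has a local maximum, which contributes the
  sign~$+1$.  Hence $N-(13-N)\leq1$, that is $N\leq7$.  Since $N$ is
  even, $N\leq6$.
\end{proof}


\section{Cosine Interactions}
\label{S:cos}

In this section we consider the full multivariate von Mises family, also
known as the torus graph model \citep{Kl20}.  Its log-densities are the
linear combinations of the functions $\cos\theta_i$ and $\sin\theta_i$
and of their products for two different angles.  If $\mu$ is any
critical point and $u=\one-c$, then up to a constant such a log-density
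has the form
\begin{equation}\label{eq:full}
  F=-\kappa^\top u+\frac12s^\top\Lambda s+s^\top Bu+\frac12u^\top\Gamma u,
\end{equation}
where $\Lambda$, $B$ and $\Gamma$ have zero diagonal, and $\Lambda$ and
$\Gamma$ are symmetric.  As before, $P=K-\Lambda$ is the negative
Hessian at~$\mu$.  For interactions which depend only on the differences
$\theta_i-\theta_j$, criteria in terms of a condition number are known
from work on synchronisation \citep[see \textit{e.g.}][]{Mc25}.  The
following criterion needs no upper bound on~$P$.

\begin{proposition}\label{P:full}
  Assume that
  \begin{equation}\label{eq:cond}
    s^\top Ps-3s^\top Bu+u^\top(K-2\Gamma)u>0
  \end{equation}
  for all $s\in\R^p$ and all non-zero $u\in[0,\infty)^p$.  Then $\mu$ is
  the only mode of the density proportional to $\exp(F)$.
\end{proposition}

\begin{proof}
  Let $F_{s_i}$ and $F_{u_i}$ be the partial derivatives of the
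  polynomial~\eqref{eq:full}.  They do not depend on $\theta_i$, and as a
  function of $\theta_i$ alone $F$ equals $F_{s_i}s_i-F_{u_i}c_i$ plus a
  constant.  At a mode we therefore have $F_{s_i}=\rho_is_i$ and
  $F_{u_i}=-\rho_ic_i$ with $\rho_i\geq0$.  Since $s_i^2-2u_ic_i=u_i^2$,
  this gives
  \[
    0\leq\sum_i\rho_iu_i^2=\sum_i\bigl(s_iF_{s_i}+2u_iF_{u_i}\bigr)
    =-2\kappa^\top u+s^\top\Lambda s+3s^\top Bu+2u^\top\Gamma u .
  \]
  Because $2u_i=s_i^2+u_i^2$, the last expression is minus the left-hand
  side of~\eqref{eq:cond}.  Hence $u=0$ and $\theta=\mu$.  A mode exists
  because $\T^p$ is compact.
\end{proof}

In particular, let $B=0$, and let $K-2\Gamma$ be positive definite or
$\Gamma$ have no positive entries.  Then $\mu$ is the only mode if and
only if $P$ is positive semi-definite.  The case $\Gamma=0$ contains the
main result of \citet{MaVo14}.

\medskip

\noindent
\textbf{Example~3} (the constants $2$ and $3$ are sharp).
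Let $K=I$ and $J=(\one\one^\top-I)/(p-1)$.  The eigenvalues of $J$ are
$1$ and $-1/(p-1)$.

First take $\Lambda=B=0$ and $\Gamma=\gamma J$ with $\gamma>1/2$.  The
point $\mu+\pi\one$ is critical with Hessian $(1-2\gamma)I$, so it is a
second mode.  If the constant $2$ in~\eqref{eq:cond} is replaced by any
number in $[0,2)$, the condition holds for $\gamma$ close to~$1/2$.

Next take $\Lambda=-2J$, $B=(2+\eps)J$ and $\Gamma=-(1+\eps)J$ with
$\eps>0$.  The point $\mu+\frac\pi2\one$ is critical with Hessian
$-\eps I-(1+\eps)J$, so it is a second mode for large~$p$.  If the
constant $3$ is replaced by $b\in[0,3)$, then in an eigenbasis of $J$
the left-hand side of~\eqref{eq:cond} is a sum of the binary forms
\[
  (1+2t)x^2-b(2+\eps)t\,xy+\bigl(1+2(1+\eps)t\bigr)y^2,
  \qquad t\in\Bigl\{1,-\frac1{p-1}\Bigr\}.
\]
These are positive definite when $\eps$ is small and $p$ is large.  Thus
neither constant in proposition~\ref{P:full} can be lowered.


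\begin{thebibliography}{99}

\bibitem[Amann(1979)]{Am79}
H.~Amann.
Saddle points and multiple solutions of differential equations.
\emph{Math. Z.}, 169:127--166, 1979.

\bibitem[Ambrosetti and Mancini(1979)]{AmMa79}
A.~Ambrosetti and G.~Mancini.
Sharp nonuniqueness results for some nonlinear problems.
\emph{Nonlinear Anal.}, 3:635--645, 1979.

\bibitem[Baillieul and Byrnes(1982)]{BaBy82}
J.~Baillieul and C.~I. Byrnes.
Geometric critical point analysis of lossless power system models.
\emph{IEEE Trans. Circuits Syst.}, 29:724--737, 1982.

\bibitem[Bandeira et~al.(2017)]{BaBoSi17}
A.~S. Bandeira, N.~Boumal, and A.~Singer.
Tightness of the maximum likelihood semidefinite relaxation for angular
synchronization.
\emph{Math. Program.}, 163:145--167, 2017.

\bibitem[Bernstein(1975)]{Be75}
D.~N. Bernstein.
The number of roots of a system of equations.
\emph{Funct. Anal. Appl.}, 9:183--185, 1975.

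\bibitem[Chen et~al.(2018)]{ChDaMe18}
T.~Chen, R.~Davis, and D.~Mehta.
Counting equilibria of the Kuramoto model using birationally invariant
intersection index.
\emph{SIAM J. Appl. Algebra Geom.}, 2:489--507, 2018.

\bibitem[Fontan and Altafini(2021)]{FoAl21}
A.~Fontan and C.~Altafini.
The role of frustration in collective decision-making dynamical
processes on multiagent signed networks.
arXiv:2105.11396, 2021.

\bibitem[Klein et~al.(2020)]{Kl20}
N.~Klein, J.~Orellana, S.~Brincat, E.~K. Miller, and R.~E. Kass.
Torus graphs for multivariate phase coupling analysis.
\emph{Ann. Appl. Stat.}, 14:635--660, 2020.

\bibitem[Kouchnirenko(1976)]{Ko76}
A.~G. Kouchnirenko.
Poly\`edres de Newton et nombres de Milnor.
\emph{Invent. Math.}, 32:1--31, 1976.

\bibitem[Mardia and Voss(2014)]{MaVo14}
K.~V. Mardia and J.~Voss.
Some fundamental properties of a multivariate von Mises distribution.
\emph{Comm. Statist. Theory Methods}, 43:1132--1144, 2014.
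arXiv:1109.6042.

\bibitem[Mardia et~al.(2007)]{MaTaSu07}
K.~V. Mardia, C.~C. Taylor, and G.~K. Subramaniam.
Protein bioinformatics and mixtures of bivariate von Mises distributions
for angular data.
\emph{Biometrics}, 63:505--512, 2007.

\bibitem[Mardia et~al.(2008)]{MaHu08}
K.~V. Mardia, G.~Hughes, C.~C. Taylor, and H.~Singh.
A multivariate von Mises distribution with applications to
bioinformatics.
\emph{Canad. J. Statist.}, 36:99--109, 2008.

\bibitem[Mardia et~al.(2012)]{MaKe12}
K.~V. Mardia, J.~T. Kent, Z.~Zhang, C.~C. Taylor, and T.~Hamelryck.
Mixtures of concentrated multivariate sine distributions with
applications to bioinformatics.
\emph{J. Appl. Stat.}, 39:2475--2492, 2012.

\bibitem[McRae(2025)]{Mc25}
A.~D. McRae.
Benign landscapes for synchronization on spheres via normalized
Laplacian matrices.
Preprint, 2025.

\bibitem[Milnor(1963)]{Mi63}
J.~Milnor.
\emph{Morse Theory}.
Princeton University Press, 1963.

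\bibitem[Nguyen(2026)]{Ng26}
H.~D. Nguyen.
Bounds on the number of modes of a Gaussian mixture density.
arXiv:2605.15531, 2026.

\bibitem[Ray and Lindsay(2005)]{RaLi05}
S.~Ray and B.~G. Lindsay.
The topography of multivariate normal mixtures.
\emph{Ann. Statist.}, 33:2042--2065, 2005.

\end{thebibliography}

\end{document}
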